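# Metric Multilevel Facility Location on Arbitrary Supply Networks: A Constant-Factor Reduction to One Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric uncapacitated multilevel facility location problem when the chain of levels is replaced by an arbitrary supply network, common to all clients, with a transportation rate on each edge. We prove that the natural linear relaxation has integrality gap at most 256 for every network. We also show that a $\rho$-approximation algorithm for serving one client yields a randomized $260\rho$-approximation algorithm for any number of clients, even with monotone submodular penalties. This gives ratio 260 for networks of bounded treewidth, including assembly trees of any depth and with any rates. For general networks with $k$ levels, where a constant ratio is impossible unless P = NP, it gives ratio $O(\log k)$.

**Keywords:** Multilevel facility location problem · Supply network · Metric labeling · Submodular function · Approximation algorithm

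## 1 Introduction

Multilevel facility location is the basic model of supply chain design in the theory of approximation algorithms.

In the $k$-level facility location problem ($k$-LFLP), goods travel along a chain of $k$ facilities, and a unit of distance costs the same on every leg. Few supply systems look like this. A product is assembled from components that have their own suppliers, one supplier may feed several plants, and raw materials and finished goods are shipped at very different rates. We ask whether a guarantee independent of $k$ survives when the chain is replaced by such a network.

The input consists of a set $\mathcal D$ of clients and disjoint facility sets $\mathcal F^1,\dots,\mathcal F^k$ with union $\mathcal F$. They lie in a metric space with distance $c(\cdot,\cdot)$, and may share locations. Facility $i$ has opening cost $f_i\ge0$. A *supply network* on the levels $0,1,\dots,k$, where level $0$ stands for the client, is given by rates $w_{uv}\ge 0$ for $0\le u<v\le k$. The rates are the same for all clients. A *configuration* is a tuple $p=(i_1,\dots,i_k)\in\mathcal P:=\mathcal F^1\times\dots\times\mathcal F^k$, and connecting client $j$ to it costs

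$$c_{jp}=\sum_{0\le u<v\le k}w_{uv}\,c(i_u,i_v),\qquad\text{where } i_0=j.$$

The *network facility location problem* (NFLP) is to open facilities and connect each client to a configuration of open facilities, at minimum total opening and connection cost. The $k$-LFLP is the case where $w_{v-1,v}=1$ for all $v$ and the other rates vanish. In the NFLP *with submodular penalties*, a set $S$ of clients may be rejected at cost $h(S)$. Here $h$ is monotone and submodular, satisfies $h(\emptyset)=0$, and is given by a value oracle. Linear penalties are a special case.

For $k=1$, Shmoys et al. [20] obtained the first constant ratio. The lower bound $1.463$ of Guha and Khuller [12] has recently been matched, through work of Byrka et al. [6], OpenAI [19] and Hajiaghayi et al. [14]. For the $k$-LFLP, Aardal et al. [1] gave an LP-rounding algorithm with ratio 3, and Ageev et al. [2] gave a combinatorial algorithm with ratio 3.27. Better ratios for fixed $k$ appear in [7, 8, 21], and Krishnaswamy and Sviridenko [16] proved a lower bound of 1.61. Guha et al. [13] gave constant ratios for layered caching, in which the flow decreases along the chain. Our starting point is the work of Li et al. [17], who gave ratios 3 and $1+\frac{2}{1-e^{-2}}$ for the $k$-LFLP with linear and submodular penalties, respectively.

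All of this work concerns chains. The roundings in [1, 17] form one clustering for all levels, on the principle that two clients who share a facility can share a whole path. This principle fails already on two levels if the second rate is small: distant clients may share a plant and still need separate retailers. Rounding each level independently also fails, because it separates facilities that a high rate forces to be close. To our knowledge, no ratio independent of $k$ was known even for trees with arbitrary rates.

There is one evident obstacle. When $|\mathcal D|=1$ and there are no penalties, the NFLP is the metric labeling problem of Kleinberg and Tardos [15], which has no constant approximation unless P = NP [10]. We call this case the *single-client problem*.

Our main contribution is to show that, up to an absolute constant, there is no other obstacle.

- The natural relaxation of the NFLP has integrality gap at most 256, for all networks, rates and metrics (Theorem 5).
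- A $\rho$-approximation for the single-client problem on a given network yields a randomized $260\rho$-approximation for the NFLP with submodular penalties on that network (Theorem 7). Thus, on every class of networks, the two problems have the same approximability up to a constant factor.
- In particular, we obtain ratio 260 for networks of bounded treewidth, and ratio $O(\log k)$ for all networks (Corollary 8).

Our algorithms run in expected polynomial time, and the ratios refer to expected cost. We have not optimized the constants, and for the chain with unit rates those of [1, 17] remain better.

The main tool is a randomized clustering that gives each level its own cluster centers, yet changes in a Lipschitz manner from one level to any other. The closest earlier result we know is the rounding of An et al. [4] for dynamic facility location, which also uses shared randomness to round many solutions stably. There, each change of facility costs a fixed amount. Here it costs a distance, so a small displacement must not cause a comparable amount of reassignment at a much larger scale.

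Several ingredients are borrowed. Filtering at a random quantile comes from [20] and is used for several levels in [17]. Drawing from a shared sequence of samples is the correlated sampling idea of [15]. The random partition in each round of our clustering is the pivot procedure of Ailon et al. [3]. The threshold rule for submodular penalties follows [17, 18], and the use of approximate separation follows [9].

Sect. 2 presents the rounding algorithm. Sect. 3 solves the relaxation, adds penalties and derives the approximation ratios.

## 2 Multilevel Facility Location Problem on a Supply Network

Let $y_i$ indicate that facility $i$ is open, and let $x_{jp}$ indicate that client $j$ uses configuration $p$. Dropping integrality gives the relaxation

$$
\begin{aligned}
\min\ & \sum_{i\in\mathcal F}f_iy_i+\sum_{j\in\mathcal D}\sum_{p\in\mathcal P}c_{jp}x_{jp}\\
\text{s. t. }& \sum_{p\in\mathcal P}x_{jp}=1,\quad\forall j\in\mathcal D,\\
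& \sum_{p:\,i\in p}x_{jp}\le y_i,\quad\forall j\in\mathcal D,\ i\in\mathcal F,\\
& x,y\ge0 .
\end{aligned}\tag{1}
$$

In this section we are given a feasible solution $(x,y)$ as a list of its nonzero entries. The first constraints let us define a random configuration $X_j=(X_j^1,\dots,X_j^k)$ that equals $p$ with probability $x_{jp}$. The second say that $\Pr[X_j^v=i]\le y_i$. Put $X_j^0=j$ and

$$d_j(u,v)=\mathbb E\,c(X_j^u,X_j^v).$$

The fractional connection cost is $\sum_{u<v}w_{uv}\sum_jd_j(u,v)$. Our rounding never looks at the rates. It preserves $\sum_jd_j(u,v)$ up to a constant factor for every pair of levels.

We first describe the idea. At each level, every client proposes a facility inside a ball around itself. Clients then copy each other's proposals until the surviving proposals have disjoint balls, which bounds the opening cost. Copying proceeds from small distance scales to large ones, and all levels use the same random choices.

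Two features control the connection cost. First, copying is fair, as in a voter model: a proposal gains as many copies in expectation as it loses. Hence copying that happens at both $u$ and $v$ costs nothing on average, however many scales there are. Second, two levels behave differently at a given scale only because some client has radii on opposite sides of that scale. The fractional solution already pays for this difference of radii.

**Algorithm 1**

**Step 1.** Given $\beta\in(0,1)$, choose $\alpha\in(\beta,1)$ and $\eta\in[0,1)$ uniformly and independently. Let $\delta$ be the least positive distance in the instance, or $1$ if there is none. Set $\theta_s:=\delta\cdot16^{s+\eta-2}$ for integers $s$.

**Step 2.** For every client $j$ and level $v\in\{0,\dots,k\}$, set

$$q_j^v:=\min\{t\ge0:\Pr[c(j,X_j^v)\le t]\ge\alpha\},\qquad \sigma_j^v:=\min\{s\ge0:q_j^v\le\theta_s\},\qquad r_j^v:=\theta_{\sigma_j^v}.$$

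**Step 3.** For every client $j$, draw one sequence of independent copies of $X_j$. For each $v$, let $Y_j^v$ be the level-$v$ entry of the first copy in which this entry is within distance $r_j^v$ of $j$.

**Step 4.** Set $\pi^v(j):=j$ for all $j$ and $v$. We say that $j$ *holds the token* $\pi^v(j)\in\mathcal D$ at level $v$. At that level, token $o$ has *class* $\sigma_o^v$ and *site* $Y_o^v$. A client that copies a token discards its previous one. For $s=0,1,\dots,\max_{j,v}\sigma_j^v$, perform the following *round* $s$ with fresh randomness.

> **Step 4.1** While some clients are unclustered in this round, choose one of them, $a$, uniformly at random. Form the cluster $K(a)$ of all unclustered clients within distance $4\theta_s$ of $a$. Call $a$ a *pivot*, and write $a(j):=a$ for $j\in K(a)$.
>
> **Step 4.2** Call $j$ *active at level* $v$ if, at the start of the round, $j$ or $a(j)$ holds a token of class at least $s$ at that level. At each level, every active client copies the token of its pivot.
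>
> **Step 4.3** Draw one uniformly random order of $\mathcal D$. For every level $v$ and every pivot $a$ whose token at level $v$ has class exactly $s$, do the following at level $v$. Let $L^v(a)$ be the set of clients within distance $2\theta_s$ of $a$ that are not active at $v$. Let $b$ be the first member, in the random order, of the *group* $\Gamma^v(a):=K(a)\cup L^v(a)$. If $b\in K(a)$, all clients in $L^v(a)$ copy the token of $a$. Otherwise all clients in $K(a)$ copy the token of $b$.

**Step 5.** For $v=1,\dots,k$, let $i_v(j)$ be the site of the token that $j$ holds at level $v$. Open these facilities and connect $j$ to $(i_1(j),\dots,i_k(j))$.

The groups of a given level are pairwise disjoint, so Step 4.3 is well defined. Indeed, distinct pivots are more than $4\theta_s$ apart, so the sets $L^v(a)$ are disjoint. They also contain no active client, whereas a cluster whose pivot holds a token of class $s$ consists of active clients.

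Note that a pivot keeps its tokens in Step 4.2, and that a token with no holder never reappears. The maps $\pi^v$ do not depend on the samples of Step 3.

**Lemma 1.** *After round $s$, the following hold at every level $v$.*

(1) *Every client $j$ satisfies $c(j,\pi^v(j))\le7\theta_s$.*

(2) *Any two distinct tokens $o,o'$ of class at most $s$ that are still held satisfy $c(o,o')>r_o^v+r_{o'}^v$.*

*Proof.* Both statements hold initially, with $s=-1$. Consider round $s$ and write $\theta=\theta_s$. By induction, at the start of the round every token is within $7\theta/16$ of each of its holders.

At the end of the round, client $j$ holds a token that was held at the start by one of four clients: $j$ itself, its pivot, a pivot within distance $2\theta$ of $j$, or a member of $L^v(a(j))$. Each is within $6\theta$ of $j$. Since $6\theta+7\theta/16\le7\theta$, this proves (1).

For (2), pairs of tokens of class less than $s$ are covered by induction. Let $o$ be a token of class $s$ that survives the round. Its initial holders are all active, so $o$ survives Step 4.2 only if some pivot $a$ holds it. This pivot is unique, because two holders of $o$ are within $14\theta/16$ of each other. After Step 4.2, the holders of $o$ are therefore exactly the members of $K(a)$. Since $o$ also survives Step 4.3, all of $L^v(a)$ copies $o$ in that step.

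If $o'$ is another surviving token of class $s$, it is held by a different pivot. Hence $c(o,o')>4\theta-14\theta/16>2\theta$.

Now let $o'$ have class less than $s$, and suppose that $c(o,o')\le r_o^v+r_{o'}^v\le17\theta/16$. Every client $j$ that holds $o'$ at the start of the round satisfies

$$c(j,a)\le\frac{7+17+7}{16}\,\theta<2\theta .$$

Such a client differs from $a$, which holds $o$, so it is not a pivot. Thus $o'$ gains no holder in Step 4.2 and loses all its active holders. The remaining holders lie in $L^v(a)$ and replace $o'$ by $o$ in Step 4.3. Hence $o'$ does not survive. ∎

**Lemma 2.** *In Step 4.1, the matrix $P(j,a)=\Pr[a(j)=a]$ is symmetric, and hence doubly stochastic.*

*Proof.* Let $j\ne a$. If $c(j,a)>4\theta_s$, both entries vanish. Otherwise, let $U_1,U_2,\dots$ be the successive nonempty sets of unclustered clients. We have $a(j)=a$ exactly when $a$ is chosen while both clients are unclustered. Therefore $P(j,a)=\mathbb E\sum_m\mathbf 1[j,a\in U_m]/|U_m|$, which is symmetric in $j$ and $a$. ∎

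For $t,t'\ge0$, let $T(t,t')$ be the sum of all $\theta_s$ with $s\ge0$ and $\min\{t,t'\}\le\theta_s<\max\{t,t'\}$. The next lemma is the core of the analysis.

**Lemma 3.** *Fix the outcome of Steps 1–3 and two distinct levels $u,v\in\{0,\dots,k\}$. At the end of Step 4,*

$$\mathbb E\sum_{j\in\mathcal D}c\big(Y^u_{\pi^u(j)},Y^v_{\pi^v(j)}\big)\le\sum_{j\in\mathcal D}c(Y_j^u,Y_j^v)+650\sum_{j\in\mathcal D}T(q_j^u,q_j^v).$$

*Proof.* At any moment, let $Z_j^u$ and $Z_j^v$ be the sites of the two tokens of $j$. Put $\ell(j)=c(Z_j^u,Z_j^v)$ and $\Lambda=\sum_j\ell(j)$. Say that $j$ is *split at* $t$ if exactly one of its two tokens has class at least $t$. Let $N_t$ be the number of clients split at $t$ before round $0$. Then $N_0=0$. For $t\ge1$ we have $\sigma_j^v\ge t$ exactly when $q_j^v>\theta_{t-1}$, so

$$\sum_{t\ge1}\theta_{t-1}N_t=\sum_jT(q_j^u,q_j^v).\tag{2}$$

Consider round $s$ and write $\theta=\theta_s$. By Lemma 1(1), at the start of the round the site of a token of class less than $s$ is within $\theta/2$ of each holder. For a token of class $s$, this distance is at most $23\theta/16$.

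*The number of split clients.* Let $t\ge s$. After Step 4.2, the token of $j$ at a given level has class at least $t$ if and only if the token of $a(j)$ does. This is clear if $j$ is active at that level, and otherwise both classes are less than $s$. So $j$ is split at $t$ after the step exactly when $a(j)$ was split at $t$ before it. By Lemma 2, the expected number of clients split at $t$ is unchanged.

Step 4.3 only replaces tokens of class at most $s$ by other such tokens, so it does not affect splitting at any $t>s$. Induction over the rounds now gives

$$\mathbb E[\text{number of clients split at }t]=N_t\quad\text{for all }t\ge s,\tag{3}$$

both before and after Step 4.2 of round $s$.

Call $j$ *mixed* if it is active at exactly one of $u,v$, and let $M$ be the number of mixed clients. If $j$ is mixed, then $j$ or $a(j)$ is split at $s$ at the start of the round. Lemma 2 and (3) give

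$$\mathbb E M\le2N_s.\tag{4}$$

*The cost of Step 4.2.* Condition on the state at the start of the round. Let $J$ be the set of ordered pairs of clients for which at least one of their four tokens has class at least $s$. This set is symmetric. If $(j,a(j))\notin J$, then $\ell(j)$ does not change. If $j$ is active at both levels, then $\ell(j)$ becomes $\ell(a(j))$.

Suppose that $j$ is mixed, say active only at $u$. The level-$v$ tokens of $j$ and $a(j)$ both have class less than $s$, so their sites are within $\theta/2+4\theta+\theta/2=5\theta$ of each other. The new value of $\ell(j)$ is then $c(Z^u_{a(j)},Z_j^v)\le\ell(a(j))+5\theta$.

Hence the expected increase of $\Lambda$ is at most

$$\sum_{(j,a)\in J}P(j,a)\big(\ell(a)-\ell(j)\big)+5\theta\,\mathbb EM=5\theta\,\mathbb EM,\tag{5}$$

where the sum vanishes by symmetry.

*The cost of Step 4.3.* Condition on everything up to the end of Step 4.2, and let $Z$ and $\ell$ refer to that moment. Let $g^v(j)$ be the client whose token $j$ copies at level $v$ in Step 4.3, with $g^v(j)=j$ if it copies none. Define $g^u$ in the same way.

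We compare both maps with a common map $g$. For each pivot $a$ that holds tokens of class $s$ at both levels, put $L=L^u(a)\cap L^v(a)$. Define $g$ on $K(a)\cup L$ by applying the rule of Step 4.3 to this set, with the same random order. Outside these sets, $g$ is the identity.

The map $g$ preserves $\Lambda$ in expectation. To see this, fix such a pivot and put $\kappa=|K(a)|$, $m=|L|$ and $\ell(L)=\sum_{b\in L}\ell(b)$. Every $j\in K(a)$ holds both tokens of $a$, so $\ell(j)=\ell(a)$. Thus

$$\mathbb E\sum_{j\in K(a)\cup L}\ell(g(j))=\frac{\kappa}{\kappa+m}(\kappa+m)\ell(a)+\sum_{b\in L}\frac{\kappa\ell(b)+\ell(L)}{\kappa+m}=\kappa\ell(a)+\ell(L).\tag{6}$$

If $g^u(j)\ne g(j)$, then $j$, $g^u(j)$ and $g(j)$ belong to one group $\Gamma^u(a)$. The level-$u$ sites of all members of this group are within $5\theta/2$ of $a$. Indeed, the members of $K(a)$ hold the token of $a$, and those of $L^u(a)$ have held tokens of class less than $s$ since the round began. Hence $c(Z^u_{g^u(j)},Z^u_{g(j)})\le5\theta$. The same holds for $v$, so the new value of $\ell(j)$ is at most

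$$\ell(g(j))+5\theta\cdot\mathbf 1[g^u(j)\ne g(j)]+5\theta\cdot\mathbf 1[g^v(j)\ne g(j)].\tag{7}$$

It remains to count the clients at which $g^u$ and $g$ disagree. Consider one group $\Gamma^u(a)$.

*Case 1: the level-$v$ token of $a$ does not have class $s$.* Then $g$ is the identity on $\Gamma^u(a)$. With $\kappa=|K(a)|$ and $m=|L^u(a)|$, the expected number of disagreements is $2\kappa m/(\kappa+m)\le2\kappa$. At level $v$, the members of $K(a)$ either all hold tokens of class less than $s$, or all hold a token of class greater than $s$. So each of these $\kappa$ clients is split at $s$ or at $s+1$.

*Case 2: the level-$v$ token of $a$ has class $s$.* Put $E=L^u(a)\setminus L^v(a)$, a set of mixed clients. If the first member of $\Gamma^u(a)$ is outside $E$, both maps use the same client $b$, and they disagree only on $E$. The opposite event has probability $|E|/|\Gamma^u(a)|$ and causes at most $|\Gamma^u(a)|$ disagreements. The expected number of disagreements is therefore at most $2|E|$.

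Sum over the groups of level $u$ and, symmetrically, over those of level $v$. The clusters arising in Case 1 are distinct, and the sets $E$ arising in Case 2 are disjoint. Removing the conditioning and using (3), (6) and (7), we find that Step 4.3 increases $\Lambda$ in expectation by at most

$$5\theta\,(2N_s+2N_{s+1}+2\,\mathbb EM).$$

Together with (4) and (5), this bounds the expected increase in round $s$ by $\theta_s(40N_s+10N_{s+1})$. Summing over $s$ gives at most $(40\cdot16+10)\sum_{t\ge1}\theta_{t-1}N_t$. The lemma follows from (2). ∎

We now average over Steps 1–3. Write

$$\gamma:=\mathbb E\frac1\alpha=\frac{\ln(1/\beta)}{1-\beta}.$$

**Lemma 4.** *For every client $j$ and all levels $u,v\in\{0,\dots,k\}$,*

(1) $\displaystyle \mathbb E\,T(q_j^u,q_j^v)\le\frac{d_j(u,v)}{(1-\beta)\ln16}$;

(2) $\displaystyle \mathbb E\,c(Y_j^u,Y_j^v)\le2\gamma\,d_j(u,v)+17\,\mathbb E\,T(q_j^u,q_j^v)$.

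*Proof.* For fixed $0\le t\le t'$, the choice of $\eta$ gives

$$\mathbb E_\eta T(t,t')\le\int_{-\infty}^{\infty}\delta16^{\zeta}\,\mathbf 1[t\le\delta16^{\zeta}<t']\,d\zeta=\frac{t'-t}{\ln16}.\tag{8}$$

Put $\xi^v=c(j,X_j^v)$. The triangle inequality gives $\mathbb E|\xi^u-\xi^v|\le d_j(u,v)$. As functions of $\alpha$, the numbers $q_j^u$ and $q_j^v$ are the quantile functions of $\xi^u$ and $\xi^v$. Computing the area between their graphs in two ways,

$$\int_0^1|q_j^u-q_j^v|\,d\alpha=\int_0^\infty\big|\Pr[\xi^u\le t]-\Pr[\xi^v\le t]\big|\,dt\le\mathbb E|\xi^u-\xi^v|.$$

The quantiles do not depend on $\eta$, and $\alpha$ has density $1/(1-\beta)$. So part (1) follows from (8).

For part (2), fix $\alpha$ and $\eta$. Suppose first that $\sigma_j^u\ne\sigma_j^v$, and let $s$ be the larger of the two. Then

$$c(Y_j^u,Y_j^v)\le r_j^u+r_j^v\le17\theta_{s-1}\le17\,T(q_j^u,q_j^v).$$

Suppose next that $\sigma_j^u=\sigma_j^v=s$. Consider the first copy of $X_j$ in Step 3 with $\min\{\xi^u,\xi^v\}\le\theta_s$. It is distributed as $X_j$ conditioned on an event of probability at least $\alpha$. If both distances are at most $\theta_s$, this copy supplies both $Y_j^u$ and $Y_j^v$. Otherwise it satisfies $T(\xi^u,\xi^v)\ge\theta_s$, while $c(Y_j^u,Y_j^v)\le2\theta_s$ always holds.

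In all cases we obtain

$$\mathbb E\big[c(Y_j^u,Y_j^v)\mid\alpha,\eta\big]\le\frac1\alpha\,\mathbb E_{X_j}\big[c(X_j^u,X_j^v)+2T(\xi^u,\xi^v)\big]+17\,T(q_j^u,q_j^v).$$

Average over $\eta$ using (8), and then over $\alpha$. Since $1+2/\ln16<2$, this proves part (2). ∎

We can now state the guarantee of Algorithm 1. Put $i_0(j)=j$.

**Theorem 5.** *Given a feasible solution $(x,y)$ of relaxation (1) and a fixed $\beta\in(0,1)$, Algorithm 1 runs in expected polynomial time. It opens each facility $i$ with probability at most $\gamma y_i$, and for all $0\le u<v\le k$,*

$$\mathbb E\sum_{j\in\mathcal D}c\big(i_u(j),i_v(j)\big)\le\Big(2\gamma+\frac{241}{1-\beta}\Big)\sum_{j\in\mathcal D}d_j(u,v).$$

*For $\beta=1/32$, the expected total cost is at most $4F+256C$, where $F$ and $C$ are the opening and connection costs of $(x,y)$. In particular, the integrality gap of the relaxation is at most 256 for every supply network.*

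*Proof.* Step 3 needs at most $k/\beta$ copies per client in expectation. The number of rounds is logarithmic in the ratio of the largest distance to $\delta$. So the expected running time is polynomial.

Condition on $\alpha$, $\eta$ and the random choices of Step 4, and let $i\in\mathcal F^v$. By Lemma 1(2), at most one surviving token $o$ of level $v$ has $c(o,i)\le r_o^v$. Facility $i$ is opened only if such a token exists and $Y_o^v=i$. This has probability at most $\Pr[X_o^v=i]/\alpha\le y_i/\alpha$. Averaging over $\alpha$ gives $\gamma y_i$.

At level $0$, every token $o$ has class $0$ and site $o$. These tokens move only in Step 4.2 of round $0$, between clients at distance at most $4\theta_0<\delta$, that is, at distance zero. So the final level-$0$ site of $j$ has the same location as $i_0(j)$. The connection bound now follows from Lemmas 3 and 4, because $(650+17)/\ln16<241$.

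For $\beta=1/32$ we have $\gamma<3.58$ and $2\gamma+241\cdot\frac{32}{31}<256$. Multiplying the connection bound by $w_{uv}$ and summing over $u<v$ completes the proof. ∎

## 3 Multilevel Facility Location Problem on a Supply Network with Submodular Penalties

As in [17], let $z_S$ indicate that $S$ is the rejected set. The relaxation becomes

$$
\begin{aligned}
\min\ & \sum_{i\in\mathcal F}f_iy_i+\sum_{j\in\mathcal D}\sum_{p\in\mathcal P}c_{jp}x_{jp}+\sum_{S\subseteq\mathcal D}h(S)z_S\\
\text{s. t. }& \sum_{p\in\mathcal P}x_{jp}+\sum_{S:\,j\in S}z_S\ge1,\quad\forall j\in\mathcal D,\\
& \sum_{p:\,i\in p}x_{jp}\le y_i,\quad\forall j\in\mathcal D,\ i\in\mathcal F,\\
& x,y,z\ge0 .
\end{aligned}\tag{9}
$$

Denote its optimal value by $\mathrm{LP}$. Its dual is

$$
\begin{aligned}
\max\ & \sum_{j\in\mathcal D}\lambda_j\\
\text{s. t. }& \lambda_j\le c_{jp}+\sum_{i\in p}\mu_{ij},\quad\forall j\in\mathcal D,\ p\in\mathcal P,\\
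& \sum_{j\in\mathcal D}\mu_{ij}\le f_i,\quad\forall i\in\mathcal F,\\
& \sum_{j\in S}\lambda_j\le h(S),\quad\forall S\subseteq\mathcal D,\\
& \lambda,\mu\ge0 .
\end{aligned}\tag{10}
$$

For a fixed client $j$, minimizing the right-hand side of the first constraint is the single-client problem with opening costs $\mu_{ij}$. The network, the metric and the facilities are those of the given instance. A *$\rho$-oracle* is an algorithm that, for any client and any nonnegative opening costs, always returns a configuration within a factor $\rho\ge1$ of this minimum, in expected polynomial time. We assume that all data, including the values of $h$, are rationals of polynomial length.

**Lemma 6.** *Given a $\rho$-oracle, one can find in expected polynomial time a feasible solution of (9) with polynomially many nonzero entries and value at most $1.01\rho\cdot\mathrm{LP}$.*

*Proof.* For a target $A>0$, run the ellipsoid method [11] on the constraints of (10) together with $\sum_j\lambda_j\ge A$. At each point, first check the target, nonnegativity and facility constraints directly. Then check the set constraints by submodular function minimization. Finally, call the oracle for each client and check the constraint of the returned configuration.

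If some point passes all checks, then $(\lambda/\rho,\mu)$ is feasible for (10), so $A\le\rho\cdot\mathrm{LP}$. In this case we *accept* $A$. Otherwise the method ends with polynomially many constraints of (10) that are inconsistent with the target. By duality, the restriction of (9) to the corresponding variables and all $y_i$ has optimal value less than $A$. We solve this restricted program.

Start with a target larger than $\rho$ times the cost of some feasible solution, which cannot be accepted. Divide the target repeatedly by $1.01$. At the first acceptance, the preceding restricted solution has value at most $1.01\rho\cdot\mathrm{LP}$. A positive optimal value of a restricted program is at least $2^{-N}$, for some $N$ polynomial in the input length. So within polynomially many divisions, either a target is accepted or we find a solution of value zero. ∎

Our second algorithm rejects the clients that this solution penalizes to a noticeable extent, and passes the others to Algorithm 1.

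**Algorithm 2**

**Step 1.** Compute $(x,y,z)$ as in Lemma 6.

**Step 2.** Reject the set $R:=\{j\in\mathcal D:\sum_{S:\,j\in S}z_S>1/257\}$.

**Step 3.** For $j\notin R$, set $\hat x_{jp}:=x_{jp}/\sum_{p'\in\mathcal P}x_{jp'}$. Set $\hat y:=\frac{257}{256}\,y$.

**Step 4.** If $R\ne\mathcal D$, serve $\mathcal D\setminus R$ by applying Algorithm 1 to $(\hat x,\hat y)$ with $\beta=1/32$.

**Theorem 7.** *Given a $\rho$-oracle for the single-client problem, Algorithm 2 runs in expected polynomial time and returns a solution of the NFLP with submodular penalties whose expected cost is at most $260\rho$ times the optimum. The same holds for the NFLP without penalties.*

*Proof.* Let $F$, $C$ and $Q$ be the opening, connection and penalty costs of $(x,y,z)$. Every $j\notin R$ has $\sum_px_{jp}\ge256/257$. Hence $(\hat x,\hat y)$ is feasible for relaxation (1) on the client set $\mathcal D\setminus R$, and its value is at most $\frac{257}{256}(F+C)$. By Theorem 5, Step 4 has expected cost at most $257(F+C)$.

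List $R$ as $j_1,\dots,j_m$, and put

$$\omega_{j_t}=h(\{j_1,\dots,j_t\})-h(\{j_1,\dots,j_{t-1}\})\ge0 .$$

These numbers sum to $h(R)$. Submodularity and monotonicity give $\sum_{j\in S\cap R}\omega_j\le h(S\cap R)\le h(S)$ for every $S$. Therefore

$$\frac{h(R)}{257}\le\sum_{j\in R}\omega_j\sum_{S:\,j\in S}z_S=\sum_{S}z_S\sum_{j\in S\cap R}\omega_j\le Q .$$

The expected total cost is at most $257(F+C+Q)\le257\cdot1.01\rho\cdot\mathrm{LP}\le260\rho\cdot\mathrm{LP}$.

Without penalties, the same proof applies after deleting the variables $z_S$ and their dual constraints. ∎

Finally, we supply the oracle. The *treewidth* of a network is that of the graph on $\{1,\dots,k\}$ whose edges are the pairs with positive rate. Edges at level $0$ are not counted, so any level may also ship directly to the client.

**Corollary 8.** *The NFLP, with or without submodular penalties, has randomized approximation algorithms running in expected polynomial time with the following ratios:*

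(1) *$260$ on networks of treewidth at most $t$, for every fixed $t$, with arbitrary rates and any number of levels;*

(2) *$O(\log k)$ on all networks with $k\ge2$ levels.*

*On general networks, achieving any constant ratio is NP-hard, even with one client and no penalties.*

*Proof.* In metric labeling, each node of an edge-weighted graph receives a label from a metric space. The cost is the sum of the node-label assignment costs and the weighted distances between the labels of adjacent nodes. The single-client problem has this form. Its nodes are $1,\dots,k$, its edge weights are $w_{uv}$, and its labels are the facilities. Assigning $i\in\mathcal F^v$ to node $v$ costs $\mu_{ij}+w_{0v}c(j,i)$, and all other assignments have prohibitive cost.

On a graph of treewidth at most $t$, dynamic programming over a tree decomposition solves this problem exactly, with at most $|\mathcal F|^{t+1}$ states per bag. This is a $1$-oracle, and Theorem 7 gives part (1).

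For a general graph with $k$ nodes, Archer et al. [5] round the polynomial-size earthmover relaxation of metric labeling to a labeling whose expected cost is $O(\log k)$ times the relaxation value. Repeat their rounding until the cost is at most twice this bound. By Markov's inequality, this takes at most two trials in expectation. We obtain an $O(\log k)$-oracle, and Theorem 7 gives part (2).

Conversely, every metric labeling instance is a single-client instance. Take one level per node, let $\mathcal F^v$ be a copy of the label set with the assignment costs of $v$ as opening costs, use the edge weights as rates, and put $w_{0v}=0$. The last assertion thus follows from the theorem of Chuzhoy and Naor [10] that metric labeling is NP-hard to approximate within any constant. ∎
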